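# Multiplicative Updates for Sparse Non-Negative Least Squares Can Need Non-Elementary Time to Leave a Single Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Fedorov et al. gave two guarantees for their reweighted $\ell_1$ multiplicative update for sparse non-negative least squares (S-NNLS): the iterates approach the set of stationary points, and all local minima are sparse. We show that this convergence admits no elementary time bound, even on a very simple landscape. We construct instances with $n$ unknowns and $O(n)$-bit entries that satisfy the hypotheses of their convergence theorem. The objective has exactly two stationary points: a saddle at the origin and a 1-sparse global minimizer that fits the data to within $0.1\%$. From every initial point in a prescribed box, the update converges to the global minimizer. Before doing so, it decays toward the saddle for a number of iterations that exceeds a tower of exponentials of height $2^{\Omega(n)}$. The result holds for any fixed number of inner iterations. In contrast, with one inner iteration, the number of iterates with a large KKT residual is always polynomially bounded.

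## 1. Introduction

In the S-NNLS problem, an observation $x\in\mathbb R_+^d$ is to be explained by a non-negative combination of a few columns of a dictionary $W\in\mathbb R_+^{d\times n}$, where $n>d$. A common formulation uses the logarithmic penalty associated with reweighted $\ell_1$ minimization [3]:

$$
\min_{h\ge0}\ L(h)=\tfrac12\|x-Wh\|_2^2+\lambda\sum_{i=1}^n\log(1+h_i/\tau). \tag{1}
$$

Fedorov et al. [1] obtain (1) from a rectified scale mixture prior. They minimize it with a multiplicative update rule (MUR) in the style of Lee and Seung [2]:

$$
h^{t+1}=h^t\odot\frac{W^Tx}{W^TWh^t+\lambda/(\tau+\bar h^t)},\qquad \bar h^t=h^{S\lfloor t/S\rfloor}. \tag{2}
$$

Operations are element-wise, and the weights are refreshed every $S$ steps. As in the proof of [1, Theorem 4], the exponent of the prior is absorbed into $\lambda$.

By [1, Theorem 2], local minima of $L$ are sparse. According to [1, Theorem 4], the iterates approach the set of stationary (KKT) points when $S=1$, $W$ has full rank, and

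$$
\tau\le \lambda/\max_i\,(W^Tx)_i. \tag{3}
$$

No rate is given, and the authors point out that the limit might be a saddle. One would like to strengthen the guarantee to a bound on the time needed to reach a sparse local minimum. This seems especially plausible when there is only one local minimum and the iterates are known to converge to it.

Several lower bounds are known for related methods.

- Gradient descent can need exponential time to pass a chain of saddles [4].
- Softmax policy gradient can need time doubly exponential in the effective horizon [5].
- Bregman methods can stall near a non-stationary boundary point for any prescribed time, if the initial point or the instance is chosen according to that time [6].
- Multiplicative weights can need $2^{\Omega(m\log m)}$ steps in $m\times m$ potential games, and fictitious play can need $2^{\Omega(2^n)}$ steps with $n$ players [7].

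As functions of the problem parameters, these bounds are at most doubly exponential. We show that the convergence time of (2) is not bounded by any tower of exponentials of fixed height, or even of height polynomial in the input size. We know of no earlier published non-elementary lower bound for a MUR.

### 1.1 Contributions of the Paper

- Explicit instances satisfying (3) are constructed whose only stationary points are a saddle and a 1-sparse global minimizer (Theorem 1).
- The MUR is proved to converge to that minimizer, but only after a tower of exponentials of height $2^{\Omega(n)}$ (Theorem 3).
- On one such instance with a random start, the expected error is shown to decay no faster than the reciprocal of a $2^{\Omega(n)}$-fold iterated logarithm (Corollary 2).
- A quantitative form of [1, Theorem 4] that does hold is given: a polynomial bound on the number of iterates with a large KKT residual (Theorem 4).

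### 1.2 Notation

Substituting $h=\tau h'$, $W=(\sqrt\lambda/\tau)W'$ and $x=\sqrt\lambda\,x'$ reduces (1)–(3) to the case $\lambda=\tau=1$. We work in this case throughout, so the results apply to all $\lambda,\tau>0$ after rescaling.

The $m$-fold iterates of $\exp$ and $\log$ are written $\exp^{(m)}$ and $\log^{(m)}$, and $\operatorname{tow}(m)=\exp^{(m)}(1)$. The $i$th column of $W$ is $w_i$. The KKT residual is $\rho(h)=\|\min(h,\nabla L(h))\|_\infty$. All arithmetic is exact.

## 2. Specification of the Hard Instances

The construction is motivated by the following approximation, which Appendix C makes rigorous. Suppose that $w_i^Tx=1$ for a set of columns with Gram matrix $I+\varepsilon Q$. Near the origin, (2) is close to $h_i\mapsto h_i(1-\varepsilon(Qh)_i)$. In the variables $y=\varepsilon th$ and $s=\log t$, this becomes the Lotka–Volterra system

$$\dot y_i=y_i\big(1-(Qy)_i\big).$$

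Thus the direction of $h$ can follow a long trajectory while its norm decays like $1/t$. We choose $Q$ so that this trajectory must be completed before $h$ can grow.

Fix integers $k\ge1$, $S\ge1$ and $K\ge2$, and set

$$
N=6k+7,\qquad M=\lceil 2^k/3\rceil,\qquad \varepsilon=(1000N)^{-2},\qquad \mu=\varepsilon+17\varepsilon^2,
$$
$$
v_j=4^{-j}\varepsilon,\qquad v=v_{k+1},\qquad \Gamma=(2K)^{S+1},\qquad \xi=\frac{\varepsilon^5}{4\Gamma^8},\qquad t_0=\frac{200S}{\varepsilon^3}.
$$

### 2.1 The Interaction Matrix

There are $N$ *atoms*. One is the *target* $\star$. The others form $k+3$ *groups*:

- the *gears* $G_0=\{(0,0),(0,1)\}$ and $G_j=\{j\}\times\mathbb Z_6$ for $1\le j\le k$;
- the *switches* $P_\ell=\{p_\ell,q_\ell\}$ for $\ell\in\{0,1\}$.

The *offset* of a pair $(j-1,a),(j,b)$ is $b-2a \bmod 6$. Write $c_\ell(a)=(k,a+3\ell)$ for the atoms of the last gear as seen from switch $\ell$. The following pairs are said to *conflict*:

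1. $(j,a)$ and $(j,b)$, when $j\ge1$ and $b-a\in\{2,3,4\}$ modulo 6;
2. atoms of consecutive gears with offset $3$, $4$ or $5$;
3. $q_\ell$ and $c_\ell(1)$;
4. $p_\ell$ and each of $c_\ell(3),c_\ell(4),c_\ell(5)$.

On the atoms other than $\star$, let $Q=J+C+B$. Here $J_{ir}=1$ if $i$ and $r$ lie in the same group (including $i=r$), and $C_{ir}=1$ if they conflict. The other entries of $J$ and $C$ are zero. The symmetric matrix $B$ is zero except for

$$
\begin{aligned}
B_{(0,a),(0,b)}&=(2-a-b)\,v_0,\\
B_{(j-1,a),(j,b)}&=(2-o)\,v_j\quad\text{if the offset } o \text{ lies in }\{0,1,2\},\\
B_{p_\ell,p_\ell}&=-v/2,\qquad B_{p_\ell,c_\ell(2)}=v.
\end{aligned}
$$

The only nonzero entries of $Q$ involving the target are

$$
Q_{\star,(0,0)}=Q_{(0,0),\star}=2,\qquad Q_{\star\star}=-(1-\mu)/\varepsilon .
$$

All entries of $B$ have modulus at most $2\varepsilon$. For $i\ne\star$, row $i$ of $Q$ has entries in $[0,2]$, and $Q_{ii}\ge1-\varepsilon$. We call $(0,0),(1,0),\dots,(k,0),q_0,q_1$ the *initial atoms*. No two of them conflict.

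Informally, $J$ keeps the mass of each group near one, $C$ prevents conflicting atoms from being large together, and $B$ drives the gears forward. Each gear turns twice as far as the previous one. The target can grow only after $G_0$ has moved, which requires $G_k$ to advance $2^k$ positions.

Along the way, $G_k$ must wait alternately for $p_0$ and $p_1$ to become large. While it waits for one, the other decays exponentially. A small $p_\ell$ recovers only at a rate proportional to its square, so each wait is exponentially longer than the previous one.

### 2.2 The Dictionary and the Observation

Let $A=I+\varepsilon Q$. This matrix is non-negative, its row sums are at most 2, and $A_{\star\star}=\mu$. Table 1 defines $x$ and one column of $W$ for each atom.

| Row type | Rows | Nonzero entries in atom columns | Entry of $x$ |
|---|---|---|---|
| pair | one per unordered pair of distinct $i,r\ne\star$ with $Q_{ir}>0$ | $\sqrt\varepsilon$ in column $i$, $\sqrt\varepsilon\,Q_{ir}$ in column $r$ | $0$ |
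| link | one | $1/2$ in column $(0,0)$, $4\varepsilon$ in column $\star$ | $0$ |
| signal | one per atom $i$ | $1/2$ in column $i$ ($\sqrt\varepsilon$ if $i=\star$) | $2$ ($1/\sqrt\varepsilon$ if $i=\star$) |
| start | one per atom $i$ | $1/2$ in column $i$ ($\varepsilon$ if $i=\star$) | $0$ |
| fill | at most four per atom $i\ne\star$ | in column $i$ only, chosen so that $w_i^Tw_i=A_{ii}$ | $0$ |

*Table 1: The rows of the instance.*

For $i\ne\star$, the first four row types contribute between $1/2$ and $3/4+4N\varepsilon$ to $w_i^Tw_i$. The remainder is a rational number in $(0,1)$. By Lagrange's theorem it is a sum of four rational squares, which gives the fill rows. The atom columns have entries at most 1, have Gram matrix $A$, and satisfy $w_i^Tx=1$.

We append two kinds of *auxiliary* columns, all orthogonal to $x$.

- One *starter* column is supported on the start rows. Its entries are chosen so that its inner product with $w_i$ is $\Lambda_i=\varepsilon t_0\Gamma$ for initial atoms and $\Lambda_i=\varepsilon t_0\Gamma/\xi$ for all other atoms.
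- One standard basis vector is added for each row that is not a signal row.

The resulting $W$ has full row rank and $n=d+1$ columns. There are at most $51k$ pair rows and $6N$ other rows, so $n\le130k$ and $M=2^{\Omega(n)}$. All entries are non-negative rationals with $O(k+S\log K)$ bits. Since $\max_i(W^Tx)_i=1$, condition (3) holds.

### 2.3 Relation to Existing Constructions

Several ingredients have precedents. The gradient structure of symmetric Lotka–Volterra systems is classical [8]. Passage near a saddle-node is known to exponentiate sojourn times, as in the modified Bowen example [9]. That example is a cycle, which a descent method cannot follow repeatedly. Here the gears allow two such passages to be reused exponentially often.

Pairwise constraints are known to force superpolynomially long paths in graph recoloring [10], and long induced paths underlie the bounds in [7]. The starter column plays the role of the extra row and column used in [7] to steer the initial point. The convergence argument in Appendix B.2 is that of Łojasiewicz [11], adapted to a decaying perturbation as in [12].

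## 3. Analysis

### 3.1 Stationary Points of $L$

We first show that the landscape is benign.

**Theorem 1.** *The objective has exactly two stationary points. One is the origin, where $L$ has zero slope and negative curvature along the coordinate $\star$. The other is the global minimizer $\hat h$, whose only nonzero entry is $\hat h_\star=1/\mu-1$. It satisfies $L(\hat h)\le10^{-6}L(0)$, and hence $\|x-W\hat h\|_2\le10^{-3}\|x\|_2$.*

*Proof.* See Appendix A. ∎

The proof shows that $L$ is increasing in every coordinate other than $\star$. Two sweeps of exact coordinate minimization therefore find $\hat h$ from any starting point.

### 3.2 Escape Time of the Rescaled Flow

The core of the argument concerns the Lotka–Volterra system with a perturbation that will absorb all discretization errors. Put $g(y)=Qy-\mathbf 1$.

**Theorem 2.** *Let $0<u\le1$ and $0<\sigma\le\infty$. Let $y(s)\in(0,\infty)^N$ be continuous and piecewise $C^1$ on $[0,\sigma]\cap\mathbb R$, with*

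$$
\dot y_i=y_i\big(-g_i(y)+e_i(s)\big),\qquad |e_i(s)|\le\varepsilon e^{-s}. \tag{4}
$$

*Assume that:*

1. *$y_i\le2$ for $i\neq\star$ and $y_\star\le11\varepsilon$ throughout;*
2. *$\Gamma^{-2}\le y_i(0)\le1$ for initial atoms, $y_i(0)\le\xi$ for all other atoms, and $y_{p_0}(0)\le u\xi$;*
3. *if $\sigma<\infty$, then $y_\star(\sigma)\ge10\varepsilon$.*

*Then $\exp^{(M-1)}(1/u)\le\sigma<\infty$.*

*Proof.* See Appendix B. ∎

### 3.3 Convergence Time of the MUR

We can now state the main result.

**Theorem 3.** *Let $h^0_{p_0}\in(0,K]$, let all other entries of $h^0$ lie in $[1/K,K]$, and put $u=h^0_{p_0}/K$. Then the iterates of (2) converge to $\hat h$. However, for all $1\le t\le\exp^{(M)}(1/u)$,*

$$
\|h^t\|_\infty\le\min\Big\{\varepsilon^2,\frac{2}{\varepsilon t}\Big\}\qquad\text{and}\qquad L(h^t)\ge(1-10^{-6})L(0). \tag{5}
$$

*In particular, for every $h^0\in[1/K,K]^n$, (5) holds for $1\le t\le\operatorname{tow}(M)$, where $M=2^{\Omega(n)}$.*

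*Proof.* See Appendix C. ∎

Algorithm 1 of [1] also freezes any coordinate that an update leaves exactly unchanged. Appendix C.5 shows that this makes no difference on our instances, outside a null set of initial points.

During the long wait, the iterates are close to a stationary point. They later move away from the stationary set, so the convergence asserted in [1, Theorem 4] itself has no elementary time bound.

**Corollary 1.** *For every $h^0\in[1/K,K]^n$ there is a $t>\operatorname{tow}(M)$ such that $h^t$ is at distance at least $1$ from both stationary points and $\rho(h^t)\ge1/3$.*

*Proof.* See Appendix C.4. ∎

The slowness is also visible on a single instance as $t\to\infty$.

**Corollary 2.** *Let $K=2$ and let $h^0$ be uniform on $(0,1]^n$. For every $t\ge\operatorname{tow}(M)$,*

$$
\mathbb E\big[L(h^t)-L(\hat h)\big]\ \ge\ \frac{2^{-n}L(0)}{\log^{(M)}t}.
$$

*Proof.* With probability $2^{1-n}/\log^{(M)}t$, we have $h^0_{p_0}\le1/\log^{(M)}t$ and all other entries lie in $[1/2,1]$. On this event, Theorems 1 and 3 give $L(h^t)-L(\hat h)\ge L(0)/2$. ∎

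### 3.4 A Bound That Does Hold

**Theorem 4.** *Let $W,x\ge0$ be arbitrary data satisfying (3), and let $S=1$, $h^0>0$ and $0<\delta\le1$. Then $\rho(h^t)\ge\delta$ for at most $4L(h^0)/\delta^3$ values of $t$.*

*Proof.* See Appendix D. ∎

Thus only polynomially many iterates have a large residual, although by Corollary 1 the last of them can occur after non-elementary time. This also distinguishes our result from those of [7], which concern the first approximately stationary iterate.

## 4. Conclusion

The convergence guarantee of [1] can be strengthened to a polynomial bound on the time to reach a small KKT residual. No elementary bound holds for the time after which the residual stays small, or for the time to approach the limit or a local minimum. This remains so when the only local minimum is global and 1-sparse and the iterates converge to it.

The result is a worst-case statement. It uses equality in (3) and columns of unequal norm, and we do not claim that it survives perturbation of the data. We have not treated the reweighted $\ell_2$ update, and we have not proved a matching upper bound on the height of the tower.

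## Appendix A. Proof of Theorem 1

For an auxiliary column, $\partial_iL>0$ everywhere. For an atom $i\ne\star$,

$$
\partial_iL\ge A_{ii}h_i-1+\frac1{1+h_i}\ge(A_{ii}-1)h_i,
$$

and $A_{ii}>1$. So for every column other than $\star$, the KKT condition holds exactly when $h_i=0$.

On the $\star$ axis, $\partial_\star L=h_\star\big(\mu-1/(1+h_\star)\big)$. This vanishes only at $0$ and $1/\mu-1$, and its derivative at $0$ is $\mu-1<0$. Since $L$ is coercive, $\hat h$ is the global minimizer.

Finally, $\|x\|_2^2=4(N-1)+1/\varepsilon$ and $1/\varepsilon-17\le1/\mu\le1/\varepsilon$. Since $N\ge13$,

$$
L(\hat h)=\tfrac12\big(\|x\|_2^2-1/\mu+\mu\big)+\log(1/\mu)\le2N+7+2\log(1000N)\le \frac{N^2}2\le10^{-6}L(0).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Differential inequalities are understood to hold away from the break points of $y$.

### B.1 Confinement

Let $s_0=2\log(\Gamma^2/\varepsilon)$, so that $\xi e^{2s_0}=\varepsilon/4$. Every atom $i\neq\star$ satisfies $\dot y_i\le2y_i$, and so does $\star$ while $y_\star\le\varepsilon/2$. Hence the non-initial atoms remain at most $\varepsilon/4$ up to time $\min(s_0,\sigma)$. It follows that $\sigma>s_0$ and $y_{p_0}(s_0)\le u\varepsilon/4$.

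On $[0,s_0]$, an initial atom satisfies $\dot y_i=y_i(1-y_i+\zeta)$, where

$$|\zeta|\le4N\varepsilon+N\varepsilon/2+\varepsilon\le5N\varepsilon.$$

The three terms come from $B$, the non-initial atoms and $e_i$. The reciprocal $f=1/y_i$ satisfies $\dot f=1-(1+\zeta)f$ and $1\le f(0)\le\Gamma^2$. By comparison,

$$
\frac1{1+5N\varepsilon}\le f(s_0)\le\frac1{1-5N\varepsilon}+\Gamma^2e^{-s_0/2}.
$$

The last term equals $\varepsilon$, so $|y_i(s_0)-1|\le6N\varepsilon$.

Write $m_G=\sum_{i\in G}y_i$ for the mass of a group, and define

$$
F=\tfrac12y^TQy-\mathbf 1^Ty+\frac{k+3}2,\qquad V=\tfrac12\sum_G(m_G-1)^2+\sum_{\{i,r\}\text{ in conflict}}y_iy_r .
$$

At $s_0$ we have $|m_G-1|\le7N\varepsilon$, and every conflicting pair contains a non-initial atom. Hence $V(s_0)\le N^2\varepsilon$. By assumption 1, at all times

$$
|F-V|=\Big|\tfrac12y^TBy+y_\star(2y_{(0,0)}-1)+\tfrac12Q_{\star\star}y_\star^2\Big|\le4N^2\varepsilon+94\varepsilon\le5N^2\varepsilon .
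$$

Since $\nabla F=g$, equation (4) gives

$$
\dot F=\sum_iy_ig_i(e_i-g_i)\le-\tfrac12\sum_iy_ig_i^2+N\varepsilon^2e^{-2s}. \tag{6}
$$

Therefore $V\le12N^2\varepsilon=1.2\cdot10^{-5}$ for all $s\ge s_0$.

Call an atom *heavy* if $y_i\ge1/8$. The following hold for $s\ge s_0$ and at every limit point of $y$.

- **(a)** $|m_G-1|\le0.01$ for every group.
- **(b)** Every group contains an atom with $y_i\ge0.165$, which is heavy. No two heavy atoms conflict.
- **(c)** For $i\ne\star$ we have $g_i\ge-0.02$. If $i$ conflicts with a heavy atom, then $g_i\ge0.1$.

Facts (a) and (b) follow from the bound on $V$. Fact (c) follows from $g_i=(m_G-1)+(Cy)_i+(By)_i+Q_{i\star}y_\star$ for $i\in G$, because $|(By)_i|\le4N\varepsilon\le0.01$.

When switch $\ell$ is under discussion, we write $p,q$ for its atoms, $z_a=y_{c_\ell(a)}$, and $I_\ell=z_3+z_4+z_5$. From the definition of $Q$,

$$
g_p-g_q=I_\ell+vz_2-z_1-\tfrac v2y_p,\qquad I_0+I_1=m_{G_k}. \tag{7}
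$$

### B.2 The Escape Time Is Finite

Suppose that $\sigma=\infty$. We show that $y$ converges and then that no limit is possible.

**Convergence.** Let $\phi(s)=(\sqrt{y(s)},e^{-s})$, a bounded curve. The function $\Psi=F+e^{-2s}$ is a polynomial in $\phi$, with

$$\|\nabla\Psi\|^2=4\Big(\sum_iy_ig_i^2+e^{-2s}\Big).$$

By (6) and (4), $\dot\Psi\le-\|\nabla\Psi\|^2/8$ and $\|\dot\phi\|\le\|\nabla\Psi\|$. In particular, $\Psi$ decreases strictly to a limit $\Psi_\infty$.

We use the Łojasiewicz inequality [11] in the following form. Given a polynomial $\Psi$, a compact set and a value $\Psi_\infty$, there are $c>0$ and $\beta\in(0,1)$ such that $\|\nabla\Psi\|\ge c|\Psi-\Psi_\infty|^\beta$ at all points of the set where $|\Psi-\Psi_\infty|$ is sufficiently small. For large $s$ it gives

$$
-\frac{d}{ds}(\Psi-\Psi_\infty)^{1-\beta}\ge\frac{c(1-\beta)}8\|\dot\phi\|.
$$

Thus $\phi$ has finite length, and $y$ converges to some $\bar y$.

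In the rest of B.2, quantities are evaluated at $\bar y$ unless a time is shown. We have $g_i\ge0$ for every $i$, since otherwise $y_i(s)$ would be unbounded. If $g_i>0$, then $y_i(s)$ decays exponentially. So $g_i=0$ on the support of $\bar y$. By (c), no atom in the support conflicts with a heavy atom.

**The gears are driven forward.** Let $i=(j,a)$ and $i^+=(j,a+1)$, with $a=0$ if $j=0$. We claim:

$$
\text{if no atom in the support conflicts with }i^+,\text{ then }g_i>g_{i^+}. \tag{8}
$$

To see this, bound $Q_{ir}-Q_{i^+r}$ for each $r$ in the support.

- For $r\in G_j$, it equals $v_0$ if $j=0$, and it equals $C_{ir}\ge0$ if $j\ge1$.
- For $r\in G_{j-1}$, it equals $v_j$ if the offset of $r,i^+$ is 1 or 2. It equals $1-2v_j\ge v_j$ if that offset is 0.
- For $j<k$ and $r\in G_{j+1}$, it is at least $-2v_{j+1}$.
- For $j=k$ and $r\in P_0\cup P_1$, it is at least $-v_{k+1}$.
- For all other $r$, it is non-negative.

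By (a), $g_i-g_{i^+}\ge0.99v_j-2.02v_{j+1}>0$, which proves (8).

Choose a heavy atom $(j,a_j)$ in each gear. Apply (8) with $i^+=(j,a_j)$ whenever this atom has a predecessor, and use (c) for the atoms that conflict with it. This gives

$$
g_{(j,a)}>0\quad\text{for all }a\notin\{a_j,a_j+1\}. \tag{9}
$$

If $a_0=1$, then $\bar y_{(0,0)}=0$ and $g_\star\le-1$, which is impossible. Hence $a_0=0$.

**The switches do not block the last gear.** Fix $\ell$ and write $(k,a_k)=c_\ell(a)$. We claim that no atom of $P_\ell$ in the support conflicts with $c_\ell(a+1)$.

- If $a\in\{1,5\}$, then $c_\ell(a+1)$ has no conflict in $P_\ell$.
- If $a\in\{3,4\}$, then $p$ conflicts with the heavy atom $c_\ell(a)$, so $\bar y_p=0$.
- If $a=2$, then (9) gives $z_1=0$ and $z_2+z_3\ge0.99$. By (7), $g_p-g_q\ge0.99v-0.505v>0$, so $\bar y_p=0$.
- If $a=0$, then $z_2(s),\dots,z_5(s)$ decay exponentially by (9). By (4) and (7),
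$$\frac d{ds}\log\frac{y_q(s)}{y_p(s)}\le I_\ell(s)+vz_2(s)+2\varepsilon e^{-s},$$
and the right side is integrable. The ratio is therefore bounded, so $\bar y_p>0$ by (a). Now (7) gives $g_q-g_p=z_1+v\bar y_p/2>0$, so $\bar y_q=0$.

**Some gear is free to move.** For $j\ge1$, let $o_j\in\{0,1,2\}$ be the offset of $(j-1,a_{j-1}),(j,a_j)$. Let $j$ be the largest index with $o_j\le1$, or $j=0$ if there is none. We check that $i^+=(j,a_j+1)$ conflicts with no atom in the support.

- Within $G_j$, this follows from (9).
- If $j\ge1$, then $i^+$ has offset 1 or 2 with $(j-1,a_{j-1})$. By (9), the only other candidate in $G_{j-1}$ is $(j-1,a_{j-1}+1)$. It has offset 4 or 5 with the heavy atom $(j,a_j)$, so it is outside the support.
- If $j<k$, then $o_{j+1}=2$, so $i^+$ has offset 0 with $(j+1,a_{j+1})$. The other candidate, $(j+1,a_{j+1}+1)$, has offset 3 with $(j,a_j)$ and is outside the support.
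- If $j=k$, the switches were treated above.

By (8), $g_{i^+}<g_{(j,a_j)}=0$, a contradiction. Hence $\sigma<\infty$.

### B.3 The Last Gear Advances $2^k$ Positions

While $y_{(0,0)}\ge3/4$ and $y_\star\le\varepsilon/3$, we have $\dot y_\star/y_\star\le1-\frac32+\frac13+\varepsilon<0$. Since $y_\star(s_0)\le\varepsilon/4$ and $y_\star(\sigma)\ge10\varepsilon$, there is a time $s'\in(s_0,\sigma]$ with $y_{(0,0)}(s')<3/4$. At that time $(0,1)$ is heavy.

By (b) and uniform continuity, $[s_0,s']$ splits into finitely many closed intervals on each of which every gear has an atom that is heavy throughout. Select such atoms on each interval. At $s_0$ start from the selection $(j,0)$, $0\le j\le k$, and at $s'$ finish by selecting $(0,1)$ in $G_0$.

At each endpoint, change the selection one gear at a time. The old and new atoms are all heavy at that moment, so none of them conflict. Each change therefore moves one gear by at most one position.

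Lift the selected positions to integers $\theta_j$ that start at 0 and move in steps of $\pm1$. The difference $\theta_j-2\theta_{j-1}$ starts at 0, always lies in $\{0,1,2\}+6\mathbb Z$, and changes by at most 2 at a time. It therefore stays in $\{0,1,2\}$. At the end $\theta_0=1$, so $\theta_k\ge2^k\ge3M-2$.

Consider the first visits of $\theta_k$ to $1,4,\dots,3M-2$. They give times $s_0\le s_1\le\dots\le s_M\le\sigma$ such that

$$
c_\ell(1)\text{ is heavy at time }s_m,\qquad \ell=(m-1)\bmod2,\quad 1\le m\le M. \tag{10}
$$

### B.4 Each Half Turn Costs an Exponential

For each switch and $s\ge s_0$, define

$$
D_\ell=\frac{y_q}{y_p}\exp\big(-20z_1-2\varepsilon e^{-s}\big).
$$

If $q$ is not heavy, then $D_\ell<1$ by (a). By (4) and (7),

$$
\frac d{ds}\log D_\ell\ge I_\ell-z_1-\tfrac v2y_p-20\dot z_1 .
$$

By (a) and (c), $\dot z_1\le0.021$. So at all times $s\ge s_0$,

$$
\frac d{ds}\log D_\ell\ge-2. \tag{11}
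$$

If $q$ is heavy, then (c) gives $\dot z_1\le-z_1/20$. Since $y_pD_\ell\le y_q\le2$, we obtain

$$
\frac d{ds}\log D_\ell\ge I_\ell-v\quad\text{and}\quad \dot D_\ell\ge I_\ell D_\ell-v\qquad\text{when }q_\ell\text{ is heavy}. \tag{12}
$$

We claim that

$$
D_\ell+\log D_{1-\ell}\ \text{ is non-decreasing while }D_\ell\ge6. \tag{13}
$$

At such times $q_\ell$ is heavy. If $I_\ell\ge1/2$, then (11) and (12) bound the derivative below by $3-v-2>0$.

If $I_\ell<1/2$, then $I_{1-\ell}\ge0.49$, so one of $c_{1-\ell}(3),c_{1-\ell}(4),c_{1-\ell}(5)$ is heavy. By (b), $p_{1-\ell}$ is not heavy, and so $q_{1-\ell}$ is. Applying (12) to both switches bounds the derivative below by $0.49-2v>0$. This proves (13).

Put $E_m=7+\exp^{(m-1)}(2/u)$. We construct times $s_0=r_0<r_1<\dots<r_M$ with $r_m\le s_m$ such that, for $\ell=(m-1)\bmod2$,

$$
D_\ell(r_{m-1})\ge E_m,\qquad D_{1-\ell}(r_{m-1})\ge6. \tag{14}
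$$

For $m=1$, the estimates of B.1 give $D_0(s_0)\ge1/(u\varepsilon)\ge E_1$ and $D_1(s_0)\ge1/\varepsilon$.

Suppose that (14) holds for some $m\le M$, with $r_{m-1}\le s_{m-1}$. By (10) and (b), $q_\ell$ is not heavy at $s_m$, so $D_\ell(s_m)<1$. There is therefore a first time $r_m\in(r_{m-1},s_m]$ at which $D_\ell=6$. By (13),

$$
D_{1-\ell}(r_m)\ge e^{E_m-6}=e\cdot\exp^{(m)}(2/u)\ge E_{m+1},
$$

where the last step uses $(e-1)e^2\ge7$. This is (14) for $m+1$.

On $[r_{M-1},r_M]$, the relevant $D_\ell$ falls from at least $E_M$ to 6, and $\dot D_\ell\ge-v\ge-1$ by (12). Hence

$$\sigma\ge E_M-6\ge\exp^{(M-1)}(1/u).\qquad∎$$

## Appendix C. Proofs of Theorem 3 and Corollary 1

The auxiliary coordinates vanish after one step, because their columns are orthogonal to $x$. For $t\ge1$ we regard $h^t$ as a positive vector indexed by the atoms. It satisfies

$$
h_i^{t+1}=h_i^t/\Delta_i^t,\qquad \Delta_i^t=(Ah^t)_i+\frac1{1+\bar h_i^t}.
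$$

In particular, one step multiplies $h_i^t$ by at most $1+\bar h_i^t$. For $t\ge S$, define

$$
\eta_t=\frac1{t_0+t-S},\qquad U_t=\frac{2\eta_t}\varepsilon\le\varepsilon^2,\qquad y^t=\frac{\varepsilon h^t}{\eta_t},\qquad s(t)=\log\frac{\eta_S}{\eta_t}.
$$

We will use $\eta_{t+1}=\eta_t/(1+\eta_t)$, and $\eta_{t'}\le(1+S/t_0)\eta_t$ for $\max(S,t-S)\le t'\le t$.

### C.1 The First $S$ Steps

In the first step, the denominator for atom $i$ lies between $\Lambda_i/K$ and $K(\Lambda_i+d+3)\le2K\Lambda_i$. Each of the next $S-1$ steps multiplies $h_i$ by at most $2K$. Thus

$$
h_i^t\le\frac{\Gamma h_i^0}{K\Lambda_i}\le\frac1{\varepsilon t_0}\qquad(1\le t\le S). \tag{15}
$$

The denominators in those $S-1$ steps are then at most 2. For initial atoms this gives $h_i^S\ge1/(2^SK^2\Lambda_i)\ge1/(\Gamma\Lambda_i)$. By the choice of $\Lambda_i$, the vector $y^S=\varepsilon t_0h^S$ satisfies assumption 2 of Theorem 2.

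### C.2 Upper Bounds on the Iterates

We claim that

$$
h_i^t\le U_t\qquad\text{for all }t\ge S\text{ and }i\ne\star. \tag{16}
$$

This holds at $t=S$. If it holds up to $t$, then $\bar h_i^t\le(1+\varepsilon/4)U_t$. Also $A_{ii}\ge1+3\varepsilon/4$. The first fraction below is increasing in $h_i^t$ and $\bar h_i^t$, so

$$
h_i^{t+1}\le\frac{h_i^t}{1+A_{ii}h_i^t-\bar h_i^t}\le\frac{U_t}{1+\varepsilon U_t/2}=U_{t+1}.
$$

Let $T\le\infty$ be the first positive multiple of $S$ with $h_\star^T\ge10\eta_T$. By C.1, $T>S$. For $S<t\le T$, comparison with the preceding multiple of $S$ gives

$$
h_\star^t\le10\eta_t(1+S/t_0)(1+10/t_0)^S\le11\eta_t. \tag{17}
$$

### C.3 Reduction to the Flow

Let $\sigma=s(T)$, with $\sigma=\infty$ if $T=\infty$. Set $y(s(t))=y^t$ and interpolate each $\log y_i$ linearly. Assumptions 1 and 3 of Theorem 2 follow from (16), (17) and the definition of $T$. It remains to verify (4).

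Fix $S\le t<T$ and write $\eta=\eta_t$ and $U=U_t$. All entries of $h^t$ are at most $U$, and the row sums of $A$ are at most 2. So $|\Delta_i^t-1|\le2U$ and $|h_i^{t+1}-h_i^t|\le3U^2$. Summing the latter estimate over the steps since the last refresh gives $|h_i^t-\bar h_i^t|\le4SU^2$. Now

$$
\Delta_i^t-1=\eta(Qy^t)_i+(h_i^t-\bar h_i^t)+\frac{(\bar h_i^t)^2}{1+\bar h_i^t}.
$$

Since $|\log\Delta-(\Delta-1)|\le(\Delta-1)^2$ for $|\Delta-1|\le1/2$, it follows that

$$
\big|\log\Delta_i^t-\eta(Qy^t)_i\big|\le(4S+6)U^2\le40S\eta^2/\varepsilon^2 .
$$

The interval $[s(t),s(t+1)]$ has length $\delta_t=\log(1+\eta)$, and $1\le\eta/\delta_t\le1+\eta$. Since $y_i^{t+1}/y_i^t=(1+\eta)/\Delta_i^t$, the equation in (4) holds on this interval with

$$
e_i(s)=(Qy(s))_i-\frac{\log\Delta_i^t}{\delta_t}.
$$

On the interval, $|y_r(s)/y_r^t-1|\le3U$ for every $r$. Moreover, $\sum_r|Q_{ir}|y_r^t\le4N$ for every $i$, including $i=\star$. Therefore

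$$
|e_i(s)|\le12NU+4N\eta+\frac{80S\eta}{\varepsilon^2}\le\frac{100S\eta}{\varepsilon^2}\le\frac{200S}{\varepsilon^2t_0}e^{-s}=\varepsilon e^{-s}.
$$

Theorem 2 now shows that $T$ is finite and that

$$
T=S+t_0(e^\sigma-1)\ge e^\sigma\ge\exp^{(M)}(1/u).
$$

For $1\le t\le T$, the first bound in (5) follows from (15)–(17). The second follows from $L(h^t)\ge L(0)-x^TWh^t\ge L(0)-N\varepsilon^2$.

### C.4 Convergence to the Global Minimizer

By (16), every coordinate other than $\star$ tends to zero. The target satisfies

$$
h_\star^{t+1}=\frac{h_\star^t}{\mu h_\star^t+\kappa_t+1/(1+\bar h_\star^t)},\qquad 0\le\kappa_t=2\varepsilon h^t_{(0,0)}\le4\eta_t. \tag{18}
$$

The right side is increasing in $h_\star^t$ and $\bar h_\star^t$, and is at most $1/\mu$.

Let $\omega=10\eta_T$. Then $\mu\omega+0.4\omega+1/(1+\omega)\le1$. Since $T$ is a multiple of $S$, induction gives $h_\star^t\ge\omega$ for all $t\ge T$.

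Let $h_-$ and $h_+$ be the lower and upper limits of $h_\star^t$. Both are positive and finite. By monotonicity in (18) and $\kappa_t\to0$,

$$
\mu h_-+\frac1{1+h_-}\ge1\ge\mu h_++\frac1{1+h_+}.
$$

These inequalities say that $h_-\ge1/\mu-1\ge h_+$. Hence $h^t\to\hat h$, which completes the proof of Theorem 3.

For Corollary 1, take the first $t\ge1$ with $h_\star^t\ge1$. Then $t>T\ge\operatorname{tow}(M)$. The preceding step multiplied $h_\star$ by less than 2, so $1\le h_\star^t<2$. Since $\hat h_\star>3$, the point $h^t$ is at distance at least 1 from both $0$ and $\hat h$. Finally, $\partial_\star L(h^t)\le2\mu+\kappa_t-1/2<-1/3$. ∎

### C.5 The Freezing Rule

For an atom $i$, the iterate $h_i^t$ of (2) is a rational function of $h^0$ that is defined on the whole closed orthant. If the only nonzero entry of $h^0$ is $h_i^0=a$, then

$$h_i^t=a+t(1-A_{ii})a^2+O(a^3)\qquad(a\to0).$$

Since $A_{ii}\ne1$, the function $h_i^t-h_i^{t'}$ is not identically zero for $t\neq t'$. Its zero set therefore has measure zero. Outside the countable union of these sets, Algorithm 1 of [1] never freezes an atom, and its iterates coincide with those of (2).

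## Appendix D. Proof of Theorem 4

Write $h=h^t$, $\gamma=\nabla L(h)$, and $\Delta=W^Tx+\gamma$ for the denominator in (2). Then $h_i^{t+1}-h_i=-h_i\gamma_i/\Delta_i$, and (3) gives $0<\Delta_i\le1+\gamma_i$.

On the support of $h$, the matrix $\operatorname{diag}\big((W^TWh)_i/h_i\big)-W^TW$ is positive semidefinite [2]. Together with the concavity of the penalty, this gives

$$
L(h^t)-L(h^{t+1})\ge\frac12\sum_i\frac{h_i\gamma_i^2}{\Delta_i}.
$$

Suppose that $|\min(h_i,\gamma_i)|\ge\delta$ for some $i$. If $h_i,\gamma_i\ge\delta$, the $i$th summand is at least $\delta^3/2$. Otherwise $\gamma_i\le-\delta$. In that case $\Delta_i\le1$, and $h_i\ge\delta$ because $\gamma_i\ge-1+1/(1+h_i)\ge-h_i$. The summand is then at least $\delta^3$.

Every iterate with $\rho(h^t)\ge\delta$ thus lowers $L$ by at least $\delta^3/4$. No step raises $L$, and $L\ge0$, so the claim follows. ∎
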